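# Generic Slowdown of the Continuation Method for Economic Model Predictive Control with an Optimal Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the continuation method in economic model predictive control (MPC) when the optimal operation is a cycle. We consider unconstrained, time-invariant, control-affine plants with costs quadratic in the input and continuous-time prediction. We assume strict dissipativity and controllability along the cycle. The method starts near the cycle at a global minimizer, with a long horizon $T$. For almost every linear perturbation of the terminal cost, the closed-loop period then grows by the factor $e^{t/T}$ over a time interval proportional to $T$. This factor depends on neither the plant nor the costs. The average loss on the interval does not vanish as $T\to\infty$, although every plan is an exact strict local minimizer and globally solved MPC loses only $O(T^{-2})$ in the long run. For small generic errors in an ideal terminal cost, the Hessian becomes singular. Restarting at the singularities, with plans near the cycle, cannot remove the long-run loss. Inserting one turn into the plan in each period, with a bounded adjustment of the horizon, makes the loss exponentially small in $T$.

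## I. INTRODUCTION

Real-time nonlinear MPC rarely solves its optimal control problem (OCP) from scratch. It follows a solution as the state moves. The continuation method [2] does this by integrating a differential equation for the input sequence.

Shima, Ito, and Miyano [1] asked whether the resulting closed loop converges to the optimally controlled one, and they named economic MPC as an application. They proved convergence when the OCP is strongly convex and certain matrix inequalities hold. A main attraction of economic MPC, however, is that it can find periodic operation that outperforms every steady state. For a time-invariant problem this is a nonconvex effect. One might still expect a good initialization and a long horizon to suffice.

We show that they generically do not, and we find the law that governs the failure. The terminal cost fixes the phase at which the plan ends. Each turn completed by the plant is removed from the front of the plan, and no turn is added at the back. The remaining turns must stretch to fill the horizon. Under Assumptions 1 and 2 below, for long horizons and initial states near the cycle, we prove three results.

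1. For a generic terminal cost, the method started at a global minimizer runs with period $\tau_*e^{t/T}+O(1/T)$, where $\tau_*$ is the optimal period. This holds for $0\le t\le sT$ and every $s$ below a threshold $s_c>0$ (Theorem 1).
2. For a generic error of small size $\varepsilon$ in an ideal terminal cost, the Hessian becomes singular at time $s_cT+O(1)$. Every rule that restarts only at singularities, and keeps its plans near the cycle, has long-run loss at least $c\varepsilon^2$ (Theorem 2).
3. For a generic terminal cost, copying one turn of the plan in each period and adjusting the horizon gives long-run loss $O(e^{-cT})$. Only the initial OCP is solved globally (Theorem 3).

Section II gives the setting. Section III states and proves the results. Section IV treats two explicit examples.

### A. Related Work

Stability results for real-time MPC [3]–[5] show that an optimizer tracks a regular solution map. Real-time economic MPC at a steady state is treated in [6], and contraction of regularized MPC in [7]. In our setting the optimality residual is exactly zero. The loss comes from the branch of solutions that is tracked.

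Economic MPC with periodic operation has been studied with terminal conditions [8], [9], with a periodic tail of free period [10], and without terminal conditions [11], [12]. Müller and Grüne [11] showed that, in discrete time, a preference for the terminal phase can make globally solved MPC wait forever. Multi-step implementation [11] and linear discounting [12] remove that defect. The present effect is different: it occurs in problems where globally solved MPC is asymptotically optimal.

The closest mechanism that we know comes from pattern formation. Morrissey and Scheel [13] describe how a boundary ties the wavelength of a periodic pattern to its phase. Goh et al. [14] study the resulting stretching and snapping in growing domains. Our curve of exits corresponds to their strain–displacement relation.

We also use Shilnikov's boundary value method [15]. The genericity argument is of a standard type (compare [16]), and the update in Theorem 3 is a form of Dinkelbach's iteration [17]. We know of no earlier slowdown law or loss bound of this kind for the continuation method.

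### B. Notation

All data are smooth, and subscripts $x,u,p$ denote partial derivatives. The stable and unstable manifolds of a periodic orbit $\gamma$, including the flow direction, are $W^s(\gamma)$ and $W^u(\gamma)$. The positive constants $c,C$ may change from line to line. Neither they nor the constants in $O(\cdot)$ depend on the horizon, the time, or the initial state.

## II. PRELIMINARIES

### A. Continuation Method

Consider the plant
$$\dot x=f(x,u)=f_0(x)+B(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
with $|f(x,u)|\le C(1+|x|+|u|)$. The stage cost $\ell(x,u)$ is a quadratic polynomial in $u$ with $\ell_{uu}(x)\succ0$. A *plan* is an input $U\in L^2([0,T];\mathbb R^m)$ together with its trajectory $x^U$ from $x$. Its cost is
$$V(U,x)=\int_0^T\ell(x^U,U)\,dt+\Phi(x^U(T)).$$

Let $\zeta=\nabla_UV$ and $H=\partial\zeta/\partial U$. A plan is *stationary* if $\zeta=0$, and it is then smooth in time. The operator $H$ is multiplication by $\ell_{uu}$ plus a compact operator. Hence it is nonsingular exactly when it is injective.

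The continuation method imposes virtual dynamics $\dot\zeta=\eta(\zeta,t)$ with $\eta(0,t)=0$ [1], [2]. We start at a stationary plan, so $\zeta\equiv0$ for every choice of $\eta$. The closed loop is
$$\dot x=f(x,u),\qquad \dot U=-H^{-1}\zeta_x f(x,u),\qquad u=U(0),\tag{1}$$
where $U(0)$ is the first input value of the current plan. In contrast, *exact MPC* applies the first input value of a global minimizer at every instant.

### B. Optimal Cycle

Let $(\bar x,\bar u)$ be a smooth $\tau_*$-periodic solution such that $\bar x$ embeds $\mathbb R/\tau_*\mathbb Z$ in $\mathbb R^n$. Denote the image of $\bar x$ by $\Gamma$ and that of $(\bar x,\bar u)$ by $\Pi$.

**Assumption 1 (strict dissipativity).** There are a smooth function $\lambda$ and a constant $\ell^*$ such that
$$L:=\ell-\ell^*-\nabla\lambda\cdot f\ \ge\ c\,\operatorname{dist}((x,u),\Pi)^2,\qquad L|_\Pi=0.$$
Moreover, $\tilde\Phi:=\Phi+\lambda\ge-C(1+|x|)$. ◁

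**Assumption 2 (controllability).** The linearization along $(\bar x,\bar u)$ is controllable on every interval of length $\tau_*$. Equivalently, $\dot p=-f_x^\top p$ and $B^\top p=0$ on such an interval imply $p=0$. ◁

Replacing $(\ell,\Phi)$ by $(L,\tilde\Phi)$ changes $V$ by a term independent of $U$. We make this replacement in the proofs. Define
$$h(x,p)=\min_u\{L(x,u)+p\cdot f(x,u)\},$$
and let $\nu(x,p)$ be the minimizer. Write $z=(x,p)$ and $L(z)=L(x,\nu(z))$. Let $\varphi^t$ be the flow of $X=(h_p,-h_x)$, whose solutions are the *extremals*.

Stationary plans are exactly the extremals that end on
$$\Lambda=\{(x,\nabla\tilde\Phi(x)):x\in\mathbb R^n\}.$$
The constant value $E$ of $h$ along a plan is its *energy*. Along a family of stationary plans with fixed initial state and varying horizon, the first variation formula gives
$$dV=E\,dT.\tag{2}$$

### C. Problem Setting

We measure closed-loop performance by
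$$\operatorname{Reg}(t)=\int_0^t(\ell(x,u)-\ell^*)\,dt'.$$
On bounded trajectories this equals $\int_0^tL\,dt'+O(1)$. A statement about the *long-run loss* refers to both the lower and the upper limit of $\operatorname{Reg}(t)/t$ as $t\to\infty$. Our goal is to compare (1) with exact MPC for large $T$.

## III. MAIN RESULT

Subsection A introduces the objects that describe long plans. Subsections B and C state the theorems. Subsections D and E prove them.

### A. Cycles and Exits

We have $h(x,0)\ge c\operatorname{dist}(x,\Gamma)^2$, with $h(x,0)=0$ on $\Gamma$. Hence $\gamma_0=\Gamma\times\{0\}$ is a periodic extremal of energy zero. For a tangent vector $v=(\delta x,\delta p)$, put $q(v)=\delta p\cdot\delta x$.

**Lemma 1.** Under Assumptions 1 and 2, $\gamma_0$ belongs to a smooth family of periodic extremals $\gamma_E$ of energy $E$ and period $\tau(E)$. For $E$ near zero:

- (i) $\gamma_E$ is hyperbolic within its energy level;
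- (ii) along $\gamma_E$, no nonzero tangent vector of $W^s(\gamma_E)$ has $\delta x=0$;
- (iii) $\tau'(E)>0$.

In addition, along $\gamma_0$ we have $q<0$ on $TW^u(\gamma_0)\setminus\mathbb RX$.

*Proof.* Along $\gamma_0$, the linearized flow is
$$\delta\dot x=F\delta x-G\delta p,\qquad \delta\dot p=-Q\delta x-F^\top\delta p.$$
Here $F=f_x+B\nu_x$ and $G=B\ell_{uu}^{-1}B^\top$, while $Q=h_{xx}\succeq0$ has kernel $\mathbb R\dot{\bar x}$. Therefore
$$\dot q=-\delta x^\top Q\delta x-\delta p^\top G\delta p\le0.$$

Suppose $\dot q=0$ over a period. Then $B^\top\delta p=0$ and $\delta\dot p=-f_x^\top\delta p$, so $\delta p=0$. Also, $\delta x$ is parallel to $\dot{\bar x}$ and solves the same linear equation. Thus $q$ decreases strictly over each period unless $v\in\mathbb RX$.

On $\gamma_0$ we have $X=(\dot{\bar x},0)$ and $dh(v)=\dot{\bar x}\cdot\delta p$, so
$$q(v+aX)=q(v)+a\,dh(v).\tag{3}$$
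Hence $q$ descends to $\ker dh/\mathbb RX$, where the monodromy strictly decreases it. If $v_1+iv_2$ were an eigenvector with eigenvalue of modulus one, then $q(v_1)+q(v_2)$ would be preserved. This proves (i) at $E=0$, and the implicit function theorem gives the family. By symplecticity, there are $n-1$ stable and $n-1$ unstable multipliers.

On $TW^s(\gamma_0)$, $q\to0$ in forward time. So $q>0$ there outside $\mathbb RX$, which gives (ii). The assertion on $W^u$ follows in backward time.

Finally, the derivative $v(t)$ of the periodic solution with respect to $E$ satisfies $dh(v)=1$ and $v(\tau_*)=v(0)-\tau'(0)X$. By (3), $\tau'(0)=q(v(0))-q(v(\tau_*))>0$. All three properties are open in $E$. ∎

Let $J\ni0$ be the maximal open interval on which the family continues with (i)–(iii). Define the cost of one turn and the average cost by
$$A(E)=\oint_{\gamma_E}L\,dt,\qquad \Delta(E)=A(E)/\tau(E).$$
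We have $A=E\tau-\oint p\cdot dx$, and Hamilton's equations give $\frac{d}{dE}\oint p\cdot dx=\tau$. Consequently,
$$A'=E\tau',\qquad E\tau(E)-A(E)=\int_0^E\tau(E')\,dE'.\tag{4}$$
Define $E_s$ by $\tau(E_s)=\tau_*e^s$. By (4), $\Delta(E_s)$ is positive and increasing for $s>0$, and
$$\Delta(E_s)=\frac{\tau_*}{2\tau'(0)}s^2+O(s^3).\tag{5}$$

An *exit* of energy $E$ is a point of $\Lambda\cap W^u(\gamma_E)$. It describes how a long plan leaves the cycle near the end of the horizon. An exit $y=(x_y,p_y)$ of energy zero has cost
$$b(y)=\int_{-\infty}^0L(\varphi^ty)\,dt+\tilde\Phi(x_y).$$

**Assumption 3.** The function $b$ has a unique minimizer $y_*$, and $\Lambda$ is transversal to $W^u(\gamma_0)$ at $y_*$. ◁

**Proposition 1.** Under Assumptions 1 and 2, the terminal cost $\Phi(x)+v\cdot x$ satisfies Assumption 3 for almost every $v\in\mathbb R^n$.

By transversality, $y_*$ continues to a smooth curve of transversal exits, parametrized by energy, in the immersed manifold $\mathcal W=\bigcup_{E\in J}W^u(\gamma_E)$. Let $[0,E_c)$ be the maximal range of this curve to the right of zero, and put
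$$s_c=\sup_{0\le E<E_c}\log\frac{\tau(E)}{\tau_*}\in(0,\infty].$$
We say that the exits *end in a fold* if $E_c\in J$ and the curve extends smoothly through a point of energy $E_c$ at which $\Lambda$ is transversal to $\mathcal W$ and the energy has a nondegenerate maximum along the curve.

### B. Slowdown Law

Let $E(t)$ and $z(t)$ be the energy and the initial point of the plan held at time $t$.

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $0<s<s_c$. There are $r,T_0>0$ with the following property. Let $T\ge T_0$ and $\operatorname{dist}(x(0),\Gamma)\le r$, and start (1) at any global minimizer. Then (1) is well posed on $[0,sT]$, $H$ remains positive definite, and on this interval
$$\tau(E(t))=\tau_*e^{t/T}+O(1/T),\tag{6}$$
$$\operatorname{dist}(z(t),\gamma_{E(t)})\le C(e^{-ct}+1/T),\tag{7}$$
$$\operatorname{Reg}(t)=T\int_0^{t/T}\Delta(E_{s'})\,ds'+O(1).\tag{8}$$
If the exits end in a fold, these conclusions hold, for suitable $r$ and $T_0$, up to a time $t_c=s_cT+O(1)$ at which $H$ becomes singular.

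By (5) and (8), $\operatorname{Reg}(sT)/(sT)$ tends to a positive limit as $T\to\infty$. A longer horizon delays the slowdown but does not reduce it. The following benchmark shows that the OCP itself is not the cause.

**Proposition 2.** Under Assumptions 1–3, for large $T$ and $x(0)$ near $\Gamma$, every trajectory of exact MPC satisfies $\operatorname{Reg}(t)\le C(1+t/T^2)$. Convex combinations of optimal first inputs are allowed where the minimizer is not unique.

Theorem 1 also gives the price of solving globally only from time to time.

**Corollary 1.** Suppose Assumptions 1–3 hold, $s>0$ is small, $T$ is large, and $x(0)$ is near $\Gamma$. If (1) is reset to a global minimizer at the times $0,sT,2sT,\dots$, its long-run loss is
$$\frac1s\int_0^s\Delta(E_{s'})\,ds'+O(1/T).$$

*Proof.* Take $r$ from Theorem 1 for a fixed $s_0<s_c$. Let $s\le s_0$ be so small that $\gamma_{E_s}$ lies within $r/2$ of $\gamma_0$. By (6) and (7), each reset occurs within $r$ of $\Gamma$. Sum (8) over the intervals. ∎

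**Remark 1.** These results do not contradict [1]. The proof of Lemma 6 produces distinct stationary plans with the same state and horizon, so $V$ is not strongly convex. Theorem 1 shows that positive definiteness of $H$ along the computed path is not enough to reproduce exact MPC. ◁

### C. Long-Run Loss and Its Removal

A terminal cost has no phase preference if $\tilde\Phi$ attains its minimum everywhere on $\Gamma$. We call such a cost *ideal*. Consider
$$\tilde\Phi=\Phi_0+\varepsilon\Phi_1,\qquad \Phi_0\ge0,\quad\Phi_0|_\Gamma=0,\quad|\Phi_1|\le C(1+|x|).\tag{9}$$
Put $g(t)=\Phi_1(\bar x(t))$.

**Theorem 2.** Suppose Assumptions 1 and 2 and (9) hold. Suppose that $g$ has a unique minimizer modulo $\tau_*$, and that $g'$ and $g''$ have only simple zeros. Let $\mu>0$ be the value of $g'$ at the first zero of $g''$ after that minimizer.

There are $r,r_1,c_0,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, Assumption 3 holds and the exits end in a fold with $E_c=\mu\varepsilon+O(\varepsilon^2)$. Moreover, the following hold for $T\ge T_0(\varepsilon)$.

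(a) Start (1) within $r$ of $\Gamma$ at a global minimizer, and reset it to a global minimizer whenever $H$ becomes singular. The long-run loss is
$$\frac{\tau'(0)\mu^2}{6\tau_*}\varepsilon^2+O(\varepsilon^3)+O_\varepsilon(1/T).$$

(b) Consider any closed loop on $[0,\infty)$ that follows (1), except that it jumps to an arbitrary nonsingular stationary plan whenever $H$ becomes singular. Suppose that the jumps do not accumulate, and that the state–input pairs of all its plans stay within $r_1$ of $\Pi$. Then its long-run loss is at least $c_0\varepsilon^2$.

The remedy is to keep the number of turns constant. Let $\mathcal S$ be a small piece of a hyperplane that cuts $\Gamma$ transversally at one point. A *turn* is the part of a trajectory between successive crossings of $\mathcal S$.

The *spliced continuation method* keeps the absolute end time of the plan fixed between crossings, so the horizon shrinks at unit rate. Whenever the plant crosses $\mathcal S$, it performs two steps.

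1. Repeat the middle turn of the plan. Correct the result to the nearby stationary plan with the same initial state and energy, leaving the horizon free.
2. Compute the mean $\bar\ell$ of $\ell$ over the middle turn. With the initial state fixed, continue in the horizon until $\ell+\nabla\Phi\cdot f$ at the end of the plan equals $\bar\ell$.

The quantity $\ell+\nabla\Phi\cdot f$ at the end of a stationary plan equals $\ell^*+E$. Thus neither step requires $\lambda$, $\ell^*$, or $\tau_*$.

**Theorem 3.** Suppose Assumptions 1–3 hold. Start the spliced method near $\Gamma$ at a global minimizer with a large horizon $T$. Then it is defined for all time, $H$ is never singular, and the horizon remains $T+O(1)$. The correction in Step 1 moves the crossing points of the plan by $O(e^{-cT})$. The long-run loss is $O(e^{-cT})$.

### D. Proof of Theorem 1

We first locate the global minimizers, then construct coordinates for long plans, and finally integrate (1) in these coordinates. Assumptions 1 and 2 hold throughout.

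**Lemma 2.**

(i) A state at small distance $d$ from $\Gamma$ can be steered to $\Gamma$, and reached from $\Gamma$, in time $\tau_*$ with $\int L\le Cd^2$. Any two points of $\Gamma$ can be joined in any large time $S$ with $\int L\le C/S$.

(ii) On an interval of length $\tau_*$, every trajectory satisfies $\sup|x|^2+\int|u|^2\le C(1+\int L)$.

(iii) For each $\alpha>0$ there is $\beta>0$ such that an extremal with $\int L\le\beta$ on an interval of length $\tau_*$ stays within $\alpha$ of $\gamma_0$ on that interval.

*Proof.* By Assumption 2 and the implicit function theorem, endpoint displacements of size $d$ are produced by input changes of uniform size $O(d)$. Near $\Pi$ we have $L\le C\operatorname{dist}(\cdot,\Pi)^2$. This gives the first claim in (i). For the second, spread the phase mismatch over $\lfloor S/\tau_*\rfloor$ periods.

Assumption 1 bounds $x$ and $u$ in $L^2$. The growth bound on $f$ then bounds $x$ in $H^1$, which gives (ii).

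For (iii), take extremals with $\int L\to0$. Along a subsequence, $x_j$ converges uniformly. Since $\Pi$ is a Lipschitz graph over $\Gamma$, $u_j$ converges in $L^2$, and the limit is a time shift of $(\bar x,\bar u)$. The costates satisfy
$$\dot p_j=-f_x^\top p_j-L_x,\qquad B^\top p_j=-L_u.$$
The coefficients converge in $L^1$, and $L_x,L_u\to0$ in $L^1$. If $\|p_j\|_\infty$ did not tend to zero, a subsequence of $p_j/\|p_j\|_\infty$ would converge to a nonzero solution excluded by Assumption 2. ∎

By (ii) and convexity in $u$, the direct method gives global minimizers for $T\ge\tau_*$. Let $b^*$ be the infimum of $\int L+\tilde\Phi(\text{endpoint})$ over finite trajectories that start on $\Gamma$. It is finite by (ii). By (i), $b(y)\ge b^*$ for every exit of energy zero.

**Lemma 3.** For each $\alpha>0$ there is $r>0$, independent of $\Phi$, with the following property. Let $z_j$ be global minimizers with horizons $T_j\to\infty$ and initial states within $r$ of $\Gamma$. Along a subsequence, $z_j(T_j)$ converges to an exit $y$ of energy zero with $b(y)=b^*$. For some $S$ and all large $j$, $z_j$ stays within $\alpha$ of $\gamma_0$ on $[0,T_j-S]$.

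*Proof.* By Lemma 2(i), the optimal cost is at most $b^*+Cr^2+o(1)$. By Lemma 2(ii), $\int_0^{T_j}L$ is bounded. Lemma 2(iii) then gives times $a_j\in[T_j/3,2T_j/3]$ with $\operatorname{dist}(z_j(a_j),\gamma_0)\to0$. In particular, the energies tend to zero. Tails of minimizers are optimal, so the cost from $a_j$ onward is at most $b^*+o(1)$.

For small $d>0$ there are $S(d)$ and $t_j\in[T_j-S(d),T_j]$ with $\operatorname{dist}(x_j(t_j),\Gamma)\le d$. By Lemma 2(i), the cost from $t_j$ onward is at least $b^*-Cd^2$. Subtraction gives
$$\int_0^{t_j}L\le C(r^2+d^2)+o(1),\qquad\int_{a_j}^{t_j}L\le Cd^2+o(1),\tag{10}$$
with $C$ independent of $\Phi$. The first bound and Lemma 2(iii) prove the last assertion.

The terminal points are bounded by Lemma 2(ii), so a subsequence converges to some $y\in\Lambda$. Lemma 2(ii) and the costate equation bound $z_j$ on every terminal interval of fixed length. Hence $z_j(T_j+t)\to\varphi^ty$ locally uniformly for $t\le0$. Since $d$ is arbitrary, the second bound in (10) and Lemma 2(iii) give $y\in W^u(\gamma_0)$. Fatou's lemma gives $b(y)\le b^*$. ∎

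We now construct the coordinates. Fix a compact interval $I\subset J$ with zero in its interior. For $E\in I$, choose a local section of $\gamma_E$ in $\{h=E\}$, depending smoothly on $E$. Parametrize it as $\iota(w,E)$, where $w=(\xi,\chi)\in\mathbb R^{n-1}\times\mathbb R^{n-1}$. Choose the coordinates so that the local stable and unstable manifolds of the return map are $\{\chi=0\}$ and $\{\xi=0\}$. Let $\hat\tau(w,E)$ be the return time.

By hyperbolicity, the return map $(\xi,\chi)\mapsto(\xi',\chi')$ can be written as
$$\xi'=P^s(\xi,\chi',E),\qquad\chi=P^u(\xi,\chi',E),\tag{11}$$
where $P^s(0,\chi',E)=0$ and $P^u(\xi,0,E)=0$. Use adapted norms and a small *box* $|\xi|,|\chi|\le\delta$. Then both maps have a Lipschitz constant $\rho_0<1$ in $(\xi,\chi')$ for the maximum of the two norms. Fix $\rho\in(\rho_0,1)$.

Let $R(w,E,\sigma)$ be the value of $p-\nabla\tilde\Phi(x)$ at $\varphi^\sigma\iota(w,E)$. Exits correspond to zeros of
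$$R_\infty(\chi,E,\sigma)=R((0,\chi),E,\sigma),$$
a map from an open subset of $\mathbb R^{n+1}$ to $\mathbb R^n$. An *exit arc* is a compact embedded arc of zeros
$$\psi\mapsto(\chi(\psi),e(\psi),\sigma(\psi)),\qquad|\chi|<\delta/2,\quad e\in\operatorname{int}I,\quad\sigma>0,$$
along which $DR_\infty$ has rank $n$. An exit on the arc is transversal exactly when $e'(\psi)\ne0$.

Any compact piece of the curve in Subsection A with energies in $\operatorname{int}I$, including a fold, has this form after flowing backward for enough turns. We extend $\psi$ to a coordinate on a thin tube around the arc.

**Lemma 4.** Let $\delta$ be small, and fix an exit arc. For large $k$ there is a smooth family of stationary plans $\mathcal P_k(\theta,\xi,\psi)$, with $-1\le\theta\le\max_I\tau+1$ and $|\xi|\le\delta$, that has the following properties.

(a) $\mathcal P_k(\theta,\xi,\psi)$ is the unique stationary plan from $\varphi^\theta\iota(w_0,E)$ to $\varphi^\sigma\iota(w_k,E)$ such that $w_0,\dots,w_k$ is an orbit of (11) in the box, $\xi_0=\xi$, and $(\chi_k,E,\sigma)$ lies in the tube with coordinate $\psi$.

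(b) Its energy, initial point, and horizon satisfy, in the $C^1$ norm,
$$E=e(\psi)+O(\rho^k),\quad z=\varphi^\theta\iota((\xi,0),e(\psi))+O(\rho^k),\quad T_k=k\tau(e(\psi))+O(1).\tag{12}$$

(c) There is a unique vector field $\partial_*$ with $\psi$-component one that leaves the initial state fixed. Its other components are $O(|e'|+\rho^k)$, and
$$D:=\partial_*T_k=k\tau'(e)e'+O(1).\tag{13}$$
The Hessian is singular exactly when $D=0$. Where $D\neq0$, the closed loop (1) is the flow of
$$\partial_\theta+D^{-1}\partial_*.\tag{14}$$

*Proof.* Given $\xi_0=\xi$, $\chi_k=\chi$, and $E$, the equations (11) define a contraction on sequences in the box with the supremum norm. Its unique fixed point has derivatives in $(\xi,\chi,E)$ that are bounded uniformly in $k$.

Since $P^s(0,\cdot,\cdot)=0$, we have $|\xi_{j+1}|\le\rho_0|\xi_j|$ and $|d\xi_{j+1}|\le\rho_0|d\xi_j|+C|\xi_j|$. The same argument applies backward to $\chi_j$. Hence
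$$\|\xi_j\|_{C^1}\le C\rho^j,\qquad\|\chi_j\|_{C^1}\le C\rho^{k-j}.\tag{15}$$

The terminal condition $R(w_k,E,\sigma)=0$ is therefore an $O(\rho^k)$ perturbation of $R_\infty=0$ in $C^1$. The implicit function theorem in the tube gives (a) and the first two estimates in (12). Moreover,
$$T_k=\sum_{j<k}\hat\tau(w_j,E)+\sigma-\theta.$$
By (15), $\hat\tau(w_j,E)-\tau(E)$ has $C^1$ norm $O(\rho^j+\rho^{k-j})$. Summation gives the third estimate.

By Lemma 1(ii), which holds on $J$, the derivative of the initial state with respect to $(\theta,\xi)$ has a bounded inverse. This gives $\partial_*$, the bound on its components, and (13).

Linearizing the stationarity conditions identifies $\ker H$ with the solutions of the linearized Hamiltonian system that have $\delta x(0)=0$ and end tangent to $\Lambda$. Thus $H$ is singular exactly at the critical points of the map
$$\Lambda\times\mathbb R\ni(y,T')\mapsto(\text{state component of }\varphi^{-T'}y,\ T').$$
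The map from $(\theta,\xi,\psi)$ to the terminal point and the horizon has a smooth local left inverse, obtained by flowing backward and recording the crossings. Both spaces have dimension $n+1$, so this map is a local diffeomorphism. Hence $H$ is singular exactly when $(\theta,\xi,\psi)\mapsto(x,T_k)$ is singular, that is, when $D=0$.

Finally, $\partial_\theta x=h_p(z)=f(x,U(0))$ and $\partial_\theta T_k=-1$. So (14) moves the state according to the plant, preserves stationarity, and keeps the horizon fixed. Where $H$ is nonsingular, these properties characterize (1). ∎

When $\theta=\hat\tau(w_0,E)$, uniqueness in (a) gives
$$\mathcal P_k(\theta,\xi,\psi)=\mathcal P_{k-1}(0,\xi_1,\psi),\qquad|\xi_1|\le\rho|\xi|.\tag{16}$$
This change of coordinates preserves $\psi$ and $D$.

**Lemma 5.** For each $\mathcal P_k(\theta,\xi,\psi)$ with $0\le\theta\le\hat\tau$ and $|\xi|\le\delta/2$, the families $\mathcal P_{k\pm1}$ contain plans with the same initial state and the same $\psi$. Up to errors $O(e^{-ck})$, their horizons differ from that of the given plan by $\pm\tau(E)$, and their costs by $\pm A(E)$. Up to the same error, their crossing points are obtained by repeating or deleting the middle one.

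*Proof.* By (15), the crossings next to the middle are $O(\rho^{k/2})$. After one is repeated or deleted, the sequence satisfies the fixed-point equations of $\mathcal P_{k\pm1}(\theta,\xi,\psi)$ with error $O(\rho^{k/2})$. By contraction, it lies within $O(\rho^{k/2})$ of their solution.

The time and cost of a turn are smooth functions of $(w,E)$, equal to $\tau(E)$ and $A(E)$ at $w=0$. Summing over the turns gives the stated differences with error $O(k\rho^{k/2})$. An exponentially small change of $(\theta,\xi)$ restores the initial state. ∎

**Lemma 6.** Suppose Assumption 3 holds, and let the exit arc represent $y_*$ at an interior parameter $\psi_*$. There is $r>0$, depending on the box but not on $\Phi$, with the following property. For large $T$, every global minimizer starting within $r$ of $\Gamma$ is a plan $\mathcal P_k(\theta,\xi,\psi)$ with
$$0\le\theta<\hat\tau,\qquad|\xi|\le\delta/4,\qquad\psi=\psi_*+O(1/T),\qquad E=O(1/T).$$

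*Proof.* Choose $\alpha$ so that an extremal within $\alpha$ of $\gamma_0$, continued backward to its preceding crossing, has all its crossings in the box of radius $\delta/4$. Take $r$ from Lemma 3.

For any sequence of minimizers with $T\to\infty$, the terminal points converge to $y_*$. Hence the minimizers have a crossing whose data $(\chi,E,\sigma)$ converge to the point $\psi_*$ of the arc. Any fixed number of earlier crossings lie in the box, because they converge to backward iterates of $(0,\chi(\psi_*))$. All remaining earlier crossings lie in the box by Lemma 3. Lemma 4(a) gives the representation, with $\psi\to\psi_*$.

Near $\psi_*$ we have $|D|\ge cT$. Take the two plans of Lemma 5, and move each along $\partial_*$ until its horizon is $T$. This changes the energy by $O(1/T)$. By (2), the resulting costs differ from the optimal cost by
$$\pm\big(A(E)-E\tau(E)\big)+O(1/T).$$
Both differences are nonnegative, so (4) gives $E=O(1/T)$. The estimate for $\psi$ follows from $e'(\psi_*)\ne0$. ∎

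*Proof of Theorem 1.* Choose $I$ and an exit arc with $e'>0$ whose energies contain $[0,E_s]$ in their interior. In the fold case, extend the arc slightly beyond the fold $\psi_c$, so that $e'>0$ before $\psi_c$ and $e''(\psi_c)<0$.

By Lemma 6, the initial plan belongs to some $\mathcal P_{k_0}$ and has $D>0$. Follow (14), applying (16) after each turn, for as long as $D>0$ and the parameters remain in their domain. Then $\psi$ increases. In the fold case, (13) forces $\psi\le\psi_c+C/T$. Since the horizon equals $T$, (12) gives
$$cT\le k\le CT,\qquad\tau(e(\psi))=T/k+O(1/T).\tag{17}$$

During one turn $k$ is fixed, so $e(\psi)$ stays in an interval of length $O(1/T)$. It is monotone, except possibly at $\psi_c$, so its total variation is also $O(1/T)$. By (14) and Lemma 4(c), the variations of $\theta-t$ and $\xi$ during the turn are at most
$$C\int(|e'|+\rho^k)\,d\psi=O(1/T).$$
Together with (16), this gives $|\xi|\le\rho^j\delta/4+C/T$ during turn $j=k_0-k$. Thus $\theta$ and $\xi$ stay in their domain, and (12) gives (7).

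For $j\ge1$, the duration of turn $j$ is $T/k+O(\rho^j+1/T)$. There are $O(T)$ turns, so
$$t=T\sum_{i=k+1}^{k_0}\frac1i+O(1)=T\log\frac{k_0}{k}+O(1).$$
Lemma 6 and (17) give $T/k_0=\tau_*+O(1/T)$. Substitution in (17) proves (6). In particular, up to time $sT$, the parameter $\psi$ stays inside the arc and $D\ge cT$. Hence the motion exists on $[0,sT]$.

In the fold case, $E\le E_c+O(\rho^k)$. By (6), the motion stops at a time $t_c\le s_cT+O(1)$. The parameters have bounded variation during the last turn, so they converge to an interior point, at which $D=0$. By (13), this point satisfies $|\psi-\psi_c|=O(1/T)$, and hence $E=E_c+O(T^{-2})$. Now (6) gives $t_c=s_cT+O(1)$.

Initially, $H$ is positive semidefinite and nonsingular. It varies continuously in operator norm, so it remains positive definite as long as it is nonsingular.

Finally, by (12), the integral of $L$ over a complete turn $j$ equals its duration times $\Delta(E)$, with error $O(\rho^j+1/T)$. These errors sum to $O(1)$. By (6), $\Delta(E(t))=\Delta(E_{t/T})+O(1/T)$, which proves (8). ∎

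### E. Proofs of the Remaining Results

*Proof of Proposition 1.* Let $b^*(v)$ be the value of $b^*$ for the terminal cost $\Phi+v\cdot x$. It is finite and concave in $v$, and hence differentiable almost everywhere. By Lemma 3, it is attained at an exit. By Lemma 2(i), the state $x_y$ of any minimizing exit is a supergradient of $b^*$ at $v$. Thus $x_y$, and with it $y$, is unique for almost every $v$.

All exits of energy zero are transversal when $v$ is a regular value of $(x,p)\mapsto p-\nabla\tilde\Phi(x)$ on $W^u(\gamma_0)$. By Sard's theorem, this holds for almost every $v$. ∎

From now on, take $I$ and $\delta$ small. By Lemma 1(ii), the local stable manifolds are graphs $p=\pi(x,E)$ over a neighborhood of $\Gamma$, with $\pi(\cdot,0)=0$ on $\Gamma$. By (12), the first input of a plan in $\mathcal P_k$ is
$$u=\nu(x,\pi(x,E))+O(\rho^k).\tag{18}$$

*Proof of Proposition 2.* By Lemma 6 and (18), exact MPC applies $u=\nu(x,\pi(x,0))+O(1/T)$ near $\Gamma$. The unperturbed feedback generates the flow on $W^s(\gamma_0)$, for which $\Gamma$ is exponentially orbitally stable. The standard perturbation estimate for such an orbit shows that trajectories starting close enough to $\Gamma$ remain in this neighborhood and satisfy
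$$\operatorname{dist}((x,u),\Pi)\le C(e^{-ct}+1/T).$$
Now integrate $L\le C\operatorname{dist}(\cdot,\Pi)^2$. ∎

*Proof of Theorem 2.* Fix a box, independent of $\varepsilon$, with $\iota(0,0)=(\bar x(0),0)$.

*The exit arc.* For $\varepsilon=0$ we have $\gamma_0\subset\Lambda$, so $R_\infty(0,0,\sigma)=0$. We claim that $\partial R_\infty/\partial(\chi,E)$ is invertible at these points.

A kernel vector $(\delta\chi,\delta E)$ gives a vector $v$ tangent to $\Lambda$. Since $\Lambda$ is Lagrangian and tangent to $X$ there, $\delta E=dh(v)=0$. Hence $v\in TW^u(\gamma_0)$. Also, $q(v)=\delta x^\top\nabla^2\Phi_0\,\delta x\ge0$. Lemma 1 gives $v\in\mathbb RX$, so $\delta\chi=0$.

For small $\varepsilon$ we thus obtain an exit arc with parameter $\psi=\sigma\in[\tau_*/2,9\tau_*/2]$ and $\chi,e=O(\varepsilon)$. Its tube can be chosen independent of $\varepsilon$. Differentiate $e=h(x,\nabla\Phi_0+\varepsilon\nabla\Phi_1)$ at $\varepsilon=0$, using $h_x=0$ and $\nabla^2\Phi_0\,\dot{\bar x}=0$. This gives
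$$e(\sigma)=\varepsilon g'(\sigma)+O(\varepsilon^2)\quad\text{in }C^2.\tag{19}$$

We have $b^*\le\varepsilon\min g$. By (9) and Lemma 2(ii), a minimizing exit therefore has $\int L=O(\varepsilon)$. By Lemma 2(iii), it lies on the arc. The exits of energy zero on the arc are simple zeros of $e$ near the zeros of $g'$, and their costs are $\varepsilon g(\sigma)+O(\varepsilon^2)$. Zeros about one period apart represent the same exit, seen from successive crossings.

Hence Assumption 3 holds, with $y_*$ near the minimizer of $g$, where $e'>0$. By (19), the next zero of $e'$ is a fold with $E_c=\mu\varepsilon+O(\varepsilon^2)$.

*Part (a).* The radius $r$ in Theorem 1 comes from Lemma 6, so it does not depend on $\varepsilon$. At the singular time, (7) puts the state within $O(\varepsilon)+O_\varepsilon(1/T)$ of $\Gamma$. Theorem 1 therefore applies after every reset, and the long-run loss is
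$$\frac1{s_c}\int_0^{s_c}\Delta(E_s)\,ds+O_\varepsilon(1/T).$$
Insert (5) and $s_c=\tau'(0)\mu\varepsilon/\tau_*+O(\varepsilon^2)$.

*Part (b).* For small $r_1$, Lemmas 2(iii) and 4(a) show that every admissible plan belongs to some $\mathcal P_k$, with $\sigma\in[\tau_*,4\tau_*]$. In particular, $|E|\le C\varepsilon$.

Choose $a>0$ so that $|g''|\ge a$ wherever $|g'|\le3a$. Put $\kappa=a\varepsilon$ and $v_0=\tau_*/\tau'(0)$. If $|E|\le2\kappa$, then (19) gives $|e'|\ge a\varepsilon/2$. For large $T$, this implies $D\ne0$, so no jump occurs. By (12)–(14),
$$\dot E=\frac{e'+O(\rho^k)}{k\tau'(e)e'+O(1)}\in\Big[\frac{v_0}{2T},\frac{2v_0}{T}\Big].$$

Each stay in $\{|E|<\kappa\}$ therefore lasts at most $4\kappa T/v_0$. It is followed by a stay in $[\kappa,2\kappa]$ lasting at least $\kappa T/(2v_0)$. So the set of times with $|E|\ge\kappa$ has lower density at least $1/9$. All its components, except possibly the first, have length at least $\kappa T/(2v_0)$.

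It remains to bound the cost on this set. Put $\omega(t)=\partial_E\pi(\bar x(t),0)$. The graphs of $\pi$ lie in energy levels and are invariant, so $h(x,\pi)=E$ and $\pi_xh_p=-h_x$. Differentiation in $E$ gives
$$\dot{\bar x}\cdot\omega=1,\qquad\dot\omega=-F^\top\omega+\pi_xG\omega.$$
If $B^\top\omega\equiv0$, then $\dot\omega=-f_x^\top\omega$ with $\omega\neq0$, contrary to Assumption 2. Thus $|B^\top\omega|\ge c$ on some arc of $\Gamma$.

Let $\bar x(\vartheta)$ be the point of $\Gamma$ nearest to $x$, at distance $d$. By (18),
$$u-\bar u(\vartheta)=-E\,\ell_{uu}^{-1}B^\top\omega(\vartheta)+O(d+E^2+\rho^k).$$
Assumption 1 gives $L\ge c\,(d+|u-\bar u(\vartheta)|)^2$. Hence $L\ge c\kappa^2$ whenever $|E|\ge\kappa$ and $\bar x(\vartheta)$ lies on that arc. For small $r_1$ we have $1/2\le\dot\vartheta\le2$, so this occurs during a fixed fraction of every long component. These constants are independent of $\varepsilon$, which proves (b). ∎

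*Proof of Theorem 3.* Use the sections $\{x\in\mathcal S,\ h=E\}$. Since $e'(\psi_*)\ne0$, we may take $\psi=E$ as the coordinate on the tube. By Lemma 6, the initial plan belongs to some $\mathcal P_{k_0}$ and has $E=O(1/T)$.

Between crossings only $\theta$ changes. At a crossing, (16) lowers $k$ by one. By Lemma 5, Step 1 restores $k=k_0$ with the stated correction. By (15), the middle turn is exponentially close to $\gamma_E$, so $\bar\ell=\ell^*+\Delta(E)+O(e^{-cT})$.

Step 2 moves along $\partial_*$, where $D\ge cT$. From one turn to the next we therefore have
$$E^+=\Delta(E)+O(e^{-cT}),\qquad|\xi^+|\le\rho|\xi|+C|E^+-E|+O(e^{-cT}).$$
Since $\Delta(E)=O(E^2)$, induction shows that $E=O(1/T)$ and $|\xi|\le\delta/2$ at all times. Thus $H$ is nonsingular, and by (12) the horizon is $k_0\tau(E)+O(1)=T+O(1)$.

The same recursions give $\limsup(|E|+|\xi|)=O(e^{-cT})$. By (12), the closed loop is eventually exponentially close to $\Pi$, which bounds the loss. ∎

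## IV. ANALYTICAL VERIFICATION

### A. A Planar Oscillator

Let $\dot x=u$ in $\mathbb R^2$, put $x^\perp=(-x_2,x_1)$, and take
$$\ell=\tfrac12|u-x^\perp|^2+(|x|^2-1)^2,\qquad\Phi=\varepsilon x_1.$$
Assumptions 1 and 2 hold with $\lambda=0$, $\ell^*=0$, and $\Gamma$ the unit circle. The circular extremal with angular velocity $1+w$ has energy $-w+O(w^2)$, so $\tau'(0)=\tau_*=2\pi$. Here $g(t)=\cos t$ and $\mu=1$.

For small $\varepsilon$, Theorem 2(a) gives the long-run loss $\varepsilon^2/6+O(\varepsilon^3)$ as $T\to\infty$, even with a global reset at every singularity. Exact MPC loses $O(T^{-2})$.

### B. A Rotor That Stops

This example is solved directly, with a discretized prediction model as in [1]. Let $x$ be an angle, with
$$\dot x=u,\qquad\ell=\tfrac12(u-1)^2,\qquad\Phi=-a\cos x,\qquad a>1.$$
Use Euler steps of any length $\Delta t$, stage weights $\Delta t$, and a horizon $T>\pi^2/(2a)$.

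A stationary plan has constant input $u=1-a\sin y$, where $y=x+Tu$ is the terminal angle. The eigenvalues of $H$ belong to $\{\Delta t,\ \Delta t(1+aT\cos y)\}$. Compare a global minimizer with the plan that ends at the multiple of $2\pi$ nearest to $x+T$. This gives
$$\tfrac T2(u-1)^2+a(1-\cos y)\le\frac{\pi^2}{2T}.$$
Hence exact MPC has $\ell\le\pi^2/(2T^2)$ at all times, and global minimizers have $\cos y>0$.

The continuation method obeys
$$\dot y=\frac{1-a\sin y}{1+aT\cos y},\qquad\dot u=-\frac{a\cos y}{1+aT\cos y}\,u.$$
From a global minimizer, $y$ moves monotonically to $\arcsin(1/a)$ within $(-\pi/2,\pi/2)$, modulo $2\pi$. Thus $\zeta=0$ and $H\succeq\Delta t\,I$ for all time. Nevertheless, $u$ decays to zero at a rate asymptotic to $1/T$, in agreement with (6). The rotor stops, and the long-run loss is $1/2$ for every such horizon.

## V. CONCLUSION

For the class of economic MPC problems studied here, exact tracking of a local minimizer generically multiplies the operating period by $e^{t/T}$ over times of order $T$. For nearly ideal terminal costs and plans near the cycle, restarts at singularities leave a loss that long horizons cannot remove. Restoring one turn per period and adjusting the horizon makes the loss exponentially small.

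The general theorems concern unconstrained problems with continuous-time prediction and initial states near the cycle. For an arbitrary terminal cost, they do not describe the motion after time $s_cT$.
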